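# How many constraints does Guignard's condition require in semidefinite complementarity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complementarity of two $m\times m$ semidefinite matrices can be imposed by adding one scalar inequality to the cone constraints, but Lagrange multipliers may then fail to exist. We determine the least number of smooth scalar constraints, of any form, for which Guignard's constraint qualification holds on the whole complementarity set. It is $1+m(m-1)/2$. The lower bound is topological: $1+\lfloor m^2/3\rfloor$ constraints suffice at any prescribed point, and $1+\lfloor m^2/4\rfloor$ give multipliers for almost every objective. Both of these numbers are also sharp. We further prove that one constraint suffices exactly for polyhedral cones, and that the second-order cone in $\mathbb R^n$, $n\ge3$, needs $n$ constraints unless $n\in\{3,5,9\}$, when it needs $n-1$.

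**Keywords:** Nonlinear Semidefinite Programming, Complementarity Constraints, Guignard's Condition, Stiefel–Whitney Classes

## 1 Introduction

Mathematical programs with complementarity constraints (MPCC) violate most constraint qualifications. Guignard's constraint qualification (GCQ) is a useful exception [7]. It holds at every point of
$$\{(x,y)\in\mathbb R^m_+\times\mathbb R^m_-:\langle x,y\rangle\ge0\},$$
so subproblems that keep this set as a constraint have Karush–Kuhn–Tucker (KKT) multipliers at all their local minimizers. This fact is used in the theory of sequential optimality conditions for MPCC [1].

Santos, Costa, Krulikovski and Geremia [18] carry this approach over to programs with semidefinite cone complementarity constraints (SDCMPCC). Their augmented Lagrangian subproblems are posed over
$$\mathcal W=\{(X,Y)\in\mathbb S^m_+\times\mathbb S^m_-:\langle X,Y\rangle\ge0\},$$
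and [18, Theorem A.2] states that this system satisfies GCQ everywhere. For $m\ge2$ it does not. Hou, Peng and Ding [9, Example 2.2] exhibit a regular normal to $\mathcal W$, as computed by Ding, Sun and Ye [5], that no multipliers represent. Ye and Zhou [21] had found the same gap for second-order cones.

GCQ depends on the constraints used to describe a set, and the failure can be cured by using more of them, for instance all the entries of a Jordan product. See [22] for second-order cones, and compare [20] and [9, (2.4)] for matrices. This raises a question: *how many constraints must be added to the cone constraints for GCQ to hold?* The works above examine particular formulations, and we know of no lower bound that applies to all of them. The bilinearity rank of [17] is a different quantity, namely the number of independent bilinear relations valid on the set.

**Main contributions of this work:**

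1. The answer for $\mathcal W$ is $1+\binom m2$. It is attained by $\langle X,Y\rangle\ge0$, $XY=YX$. No smaller system of $C^1$ equations, inequalities or conic constraints works (Theorem 4.1).
2. The answer at a single point is at most $1+\lfloor m^2/3\rfloor$, and the answer for almost every objective is $1+\lfloor m^2/4\rfloor$. Both are sharp (Theorems 3.1 and 5.1).
3. Below the last threshold, the method of [18] with its Assumption 6.1 cannot approach the solution on an open set of instances (Theorem 6.1).
4. One constraint suffices for a proper cone if and only if the cone is polyhedral. For a symmetric cone of dimension $n$ and rank $r$, the answer lies between $n-r+1$ and $n$. We determine it for products of real semidefinite cones and for every second-order cone (Theorems 7.1–7.3).

The topological input is classical. It goes back to work of Lam [14], Hiller and Stong [8] and Stong [19] on immersions of Grassmannians. Nonimmersion theorems have also been used to count measurements in quantum tomography [11].

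### 1.1 Structure of the Paper

Section 2 formulates the problem. Sections 3, 4 and 5 give the pointwise, global and generic counts. Section 6 draws the algorithmic consequences, Section 7 treats other cones, and Section 8 concludes. Appendix A proves the topological lemma.

### 1.2 Notation

We write $\mathbb S^m$ and $\mathbb A^m$ for the real symmetric and skew-symmetric matrices, with the Frobenius inner product, and $[A,B]=AB-BA$. The polar of a cone $K$ is $K^\circ$. A *proper* cone is a closed, convex, pointed cone with nonempty interior in a nonzero Euclidean space. The Bouligand tangent cone of a set $C$ is $T_C$, and $\mathcal N_C$ is the normal cone of a convex set. For a real vector bundle $E$, we write $w(E)$ for its total Stiefel–Whitney class and $\bar w(E)=w(E)^{-1}$; see [15].

## 2 Descriptions of Complementarity Sets

Let $K$ be a proper cone in $\mathbb V$, and put
$$\mathcal K=K\times K^\circ,\qquad \mathcal W_K=\{(x,y)\in\mathcal K:\langle x,y\rangle=0\}.$$

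**Definition 2.1.** A *description of size $N$* of $\mathcal W_K$ is a $C^1$ map $h:\mathbb V\times\mathbb V\to\mathbb R^N$, together with a closed convex cone $C\subset\mathbb R^N$, such that
$$\mathcal W_K=\{W\in\mathcal K:h(W)\in C\}.$$

This covers any mixture of equations, inequalities and matrix inequalities, each counted by its dimension. Since $\mathcal W_K\ne\mathcal K$, we have $N\ge1$. The *scalar description* is $h(x,y)=\langle x,y\rangle$, $C=\mathbb R_+$.

For $W\in\mathcal W_K$, define the regular normal cone, the linearized cone and the multiplier cone by
$$\begin{aligned}
\widehat{\mathcal N}(W)&=T_{\mathcal W_K}(W)^\circ,\\
L(W)&=\{\Delta\in T_{\mathcal K}(W):Dh(W)\Delta\in T_C(h(W))\},\\
\mathcal H(W)&=\mathcal N_{\mathcal K}(W)+Dh(W)^*\mathcal N_C(h(W)).
\end{aligned}$$
Since $\mathcal H(W)^\circ=L(W)\supset T_{\mathcal W_K}(W)$, we always have
$$\operatorname{cl}\mathcal H(W)=L(W)^\circ\subset\widehat{\mathcal N}(W).\tag{1}$$
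The point $W$ is a *KKT point* for an objective $\phi$ if $-\nabla\phi(W)\in\mathcal H(W)$.

**Definition 2.2.** A description satisfies *GCQ at $W$* if $\mathcal H(W)=\widehat{\mathcal N}(W)$. We denote by $g(K)$ the least size of a description that satisfies GCQ at every point of $\mathcal W_K$, with $g(K)=\infty$ if there is none.

This is the form of GCQ used in [18]. It holds at $W$ exactly when $W$ is a KKT point for every smooth objective that it locally minimizes over $\mathcal W_K$ [16, Theorems 6.11 and 6.12].

Now consider minimizing $f(x)$ subject to $(G(x),H(x))\in\mathcal W_K$. Strong stationarity means $-\nabla f\in D(G,H)^*\widehat{\mathcal N}$, while the KKT conditions read $-\nabla f\in D(G,H)^*\mathcal H$. Hence $g(K)$ is also the least size for which the two notions agree for all data.

**Lemma 2.1.** *Suppose that GCQ holds at $W$. If $\Delta\in\widehat{\mathcal N}(W)\cap T_{\mathcal K}(W)$ and $Dh(W)\Delta\in C$, then $\Delta=0$.*

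*Proof.* Since $C\subset T_C(h(W))$, we have $\Delta\in L(W)$. By GCQ and (1), also $\Delta\in L(W)^\circ$. ∎

## 3 Spectral Decomposition and the Pointwise Count

In Sections 3–6 we take $K=\mathbb S^m_+$, so that $\mathcal W_K=\mathcal W$. Given $W=(X,Y)\in\mathcal W$, we work in an orthonormal basis in which $X=\operatorname{diag}(\lambda)$ and $Y=\operatorname{diag}(\mu)$. Set
$$\alpha=\{i:\lambda_i>0\},\qquad\beta=\{i:\lambda_i=\mu_i=0\},\qquad\gamma=\{i:\mu_i<0\}.$$
The pair is *strictly complementary* if $\beta=\emptyset$. Let $\mathbb A_W\subset\mathbb A^m$ consist of the matrices whose $\alpha\alpha$, $\beta\beta$ and $\gamma\gamma$ blocks vanish. Its dimension is
$$d(W)=|\alpha||\beta|+|\alpha||\gamma|+|\beta||\gamma|.$$

The *commutator description*, of size $1+\binom m2$, is
$$\langle X,Y\rangle\ge0,\qquad [X,Y]=0.\tag{2}$$
The adjoint of the derivative of $[X,Y]$ is $R_W(S)=([S,Y],[X,S])$, for $S\in\mathbb A^m$. Entrywise,
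$$R_W(S)_{ij}=S_{ij}\,(\mu_j-\mu_i,\ \lambda_i-\lambda_j).\tag{3}$$
If $i$ and $j$ lie in different index sets, the vector in parentheses is nonzero. So $R_W$ is injective on $\mathbb A_W$.

The first assertion below restates the normal cone formula of [5].

**Lemma 3.1.** *The cone $\widehat{\mathcal N}(W)$ consists of the pairs*
$$R_W(S)+\big(\operatorname{diag}(0,P_\beta,P_\gamma),\ \operatorname{diag}(Q_\alpha,Q_\beta,0)\big),\tag{4}$$
*where $S\in\mathbb A_W$, $P_\beta\preceq0\preceq Q_\beta$, and $P_\gamma,Q_\alpha$ are arbitrary symmetric matrices. For all large $t$, the pair (4) belongs to*
$$\mathcal N_{\mathcal K}(W)-t(Y,X)+R_W(\mathbb A_W).$$
*In particular, the description (2) satisfies GCQ everywhere.*

*Proof.* The following directions are tangent to $\mathcal W$ at $W$:

- $(B,0)$ with $B$ supported on $\alpha\alpha$, and $(0,B)$ with $B$ supported on $\gamma\gamma$;
- $(B,0)$ and $(0,-B)$ with $B\succeq0$ supported on $\beta\beta$;
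- $([A,X],[A,Y])$ for $A\in\mathbb A^m$, obtained by conjugating with $e^{tA}$.

Hence every $(P,Q)\in\widehat{\mathcal N}(W)$ satisfies $P_{\alpha\alpha}=0$, $Q_{\gamma\gamma}=0$, $P_{\beta\beta}\preceq0\preceq Q_{\beta\beta}$, and
$$(\lambda_i-\lambda_j)P_{ij}+(\mu_i-\mu_j)Q_{ij}=0.$$
By (3), it has the form (4).

Conversely, add $t(Y,X)$ to the block diagonal part of (4). For large $t$ we have $P_\gamma+tY_{\gamma\gamma}\preceq0$ and $Q_\alpha+tX_{\alpha\alpha}\succeq0$, so the result lies in $\mathcal N_{\mathcal K}(W)$. Thus (4) belongs to the multiplier cone of (2), and therefore to $\widehat{\mathcal N}(W)$ by (1). ∎

**Theorem 3.1.** *The least size of a description that satisfies GCQ at a given $W\in\mathcal W$ is $1+d(W)$. The maximum of this number over $\mathcal W$ is $1+\lfloor m^2/3\rfloor$.*

*Proof.* Keep the inequality in (2), and replace the commutator by its orthogonal projection onto the fixed space $\mathbb A_W$. This is a description of size $1+d(W)$, and it satisfies GCQ at $W$ by Lemma 3.1.

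For the lower bound we may assume $W\ne0$, since $d(0)=0$. On the span of $\widehat{\mathcal N}(W)$, define a linear map $\pi$ by sending (4) to
$$(S,\ \operatorname{tr}P_\gamma-\operatorname{tr}Q_\alpha)\in\mathbb A_W\times\mathbb R.$$
Since $\alpha\cup\gamma\neq\emptyset$, every element of $\mathbb A_W\times\mathbb R$ is the image of a regular normal $\xi$ with $P_\beta=Q_\beta=0$.

Suppose that GCQ holds at $W$. Write such a $\xi$ as $\theta+Dh(W)^*\nu$, with $\theta=(\theta_X,\theta_Y)\in\mathcal N_{\mathcal K}(W)$ and $\nu\in\mathcal N_C(h(W))$. Both summands are regular normals by (1). Their $\beta\beta$ blocks have the same sign and add up to zero, so they vanish. By semidefiniteness, $\theta_X\preceq0$ is then supported on $\gamma\gamma$, and $\theta_Y\succeq0$ on $\alpha\alpha$. Thus $\pi(\theta)\in\{0\}\times\mathbb R_-$.

It follows that $\mathbb A_W\times\mathbb R$ is the sum of a ray and a subspace of dimension at most $N$. A proper subspace plus a ray lies in a half-space, so $N\ge d(W)+1$. Finally, $d(W)$ is largest when $|\alpha|,|\beta|,|\gamma|$ differ by at most one, and then it equals $\lfloor m^2/3\rfloor$. ∎

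**Remark 1.** By (3) and (4), every regular normal $(P,Q)$ satisfies $P_{\alpha\alpha}=0$, $Q_{\gamma\gamma}=0$, and $\langle P_{II},Q_{II}\rangle\le0$ for each index set $I\supset\beta$. These are the block relations that the proof of [18, Theorem 5.1] derives from GCQ. That step of the proof can therefore be recovered from Lemma 3.1.

## 4 The Global Count

We now show that the descriptions of Theorem 3.1 cannot be patched together without adding constraints. The obstruction is already present among strictly complementary pairs.

These pairs form an embedded smooth manifold that is open in $\mathcal W$. Indeed, $(X,Y)\mapsto X+Y$ is a homeomorphism of $\mathcal W$ onto $\mathbb S^m$. Its inverse splits a matrix into positive and negative parts, and is smooth at nonsingular matrices. Consider the projection problem
$$\min\ \tfrac12\|W-Z\|^2\quad\text{subject to}\quad W\in\mathcal W.\tag{$P_Z$}$$
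Let $W$ be strictly complementary. By the tubular neighborhood theorem, the solution of $(P_Z)$ is unique and continuous for $Z$ near $W$. It equals $W$ when $Z-W\in\widehat{\mathcal N}(W)$.

For such a pair $W=(X,Y)$, define
$$F_W=\{R_W(S)-t(Y,X):S\in\mathbb A_W,\ t\in\mathbb R\},$$
and let $F_W^+$ be the half-space $t\ge0$. By Lemma 3.1, and because $R_W(S)$ has zero diagonal blocks,
$$\dim F_W=|\alpha||\gamma|+1,\qquad F_W\subset\widehat{\mathcal N}(W),\qquad F_W^+\subset T_{\mathcal K}(W).\tag{5}$$

Let $M$ be the Grassmannian of $\lceil m/2\rceil$-dimensional subspaces of $\mathbb R^m$. For $V\in M$ with orthogonal projector $\Pi_V$, put $W_V=(\Pi_V,\Pi_V-I)\in\mathcal W$.

**Theorem 4.1.** *We have $g(\mathbb S^m_+)=1+\binom m2$. More precisely, for every smaller description there are $V\in M$ and $Z$ such that $W_V$ is the unique solution of $(P_Z)$ and is not a KKT point.*

*Proof.* The upper bound is Lemma 3.1. Consider any description of size $N$, and put $a=\lceil m/2\rceil$, $b=\lfloor m/2\rfloor$. The spaces $E_V=\mathbb A_{W_V}$ form a vector bundle $E$ of rank $ab$ over $M$, and the spaces $F_{W_V}$ form a bundle isomorphic to $E\oplus\mathbb R$.

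Suppose that $Dh(W_V)$ is injective on $F_{W_V}$ for every $V$. Since $Dh$ is continuous, $E\oplus\mathbb R$ embeds in the trivial bundle $M\times\mathbb R^N$. The orthogonal complement has rank $N-ab-1$ and total Stiefel–Whitney class $\bar w(E)$. By Lemma A.1, $\bar w_k(E)\ne0$ for $k=\binom a2+\binom b2$. Hence
$$N\ \ge\ 1+ab+\binom a2+\binom b2\ =\ 1+\binom m2 .$$

So if $N\le\binom m2$, there are $V\in M$ and a nonzero $\Delta\in F_{W_V}$ with $Dh(W_V)\Delta=0$. After a change of sign, $\Delta\in F^+_{W_V}$, and then $\Delta\in L(W_V)$ by (5). For small $s>0$ and $Z=W_V+s\Delta$, the unique solution of $(P_Z)$ is $W_V$. Since $\langle Z-W_V,\Delta\rangle>0$, (1) shows that $Z-W_V\notin\mathcal H(W_V)$. ∎

## 5 The Generic Count

About half of the constraints in (2) are needed only for exceptional objectives.

**Theorem 5.1.** *Let $q=\lfloor m^2/4\rfloor$.*

*(a) There is a description of size $1+q$ with the following property. For every $C^2$ function $\phi$ and almost every $Z\in\mathbb S^m\times\mathbb S^m$, all local minimizers of $\phi(W)-\langle Z,W\rangle$ over $\mathcal W$ are KKT points. In particular, this holds for $(P_Z)$.*

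*(b) For every description of size at most $q$, there is a nonempty open set $\mathcal Z$ such that, for $Z\in\mathcal Z$, the solution of $(P_Z)$ is unique, strictly complementary, and not a KKT point.*

*Proof.* (a) For a linear map $\Psi:\mathbb A^m\to\mathbb R^q$, consider the description
$$\langle X,Y\rangle\ge0,\qquad\Psi([X,Y])=0.$$
Let $\mathbb A'_W$ be the space of skew-symmetric matrices supported on the $\alpha\gamma$ and $\gamma\alpha$ blocks. Its dimension is at most $q$.

Take $(\Delta_X,\Delta_Y)\in T_{\mathcal K}(W)$ with $\langle\Delta_X,Y\rangle+\langle X,\Delta_Y\rangle\ge0$. Both terms are nonpositive, so both vanish. The principal submatrix of $\Delta_X$ on $\beta\cup\gamma$ is positive semidefinite, so its $\gamma\gamma$ and $\beta\gamma$ blocks vanish. Likewise, the $\alpha\alpha$ and $\alpha\beta$ blocks of $\Delta_Y$ vanish. Thus $B=\Delta_XY+X\Delta_Y$ is supported on $\alpha\gamma$, and
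$$[\Delta_X,Y]+[X,\Delta_Y]=B-B^\top\in\mathbb A'_W.$$
Consequently, if $\Psi$ is injective on $\mathbb A'_W$, the linearized cone is the same as for (2). By (1) and Lemma 3.1, the convex cone $\mathcal H(W)$ is then dense in $\widehat{\mathcal N}(W)$, so it contains the relative interior of $\widehat{\mathcal N}(W)$.

Partition $\mathcal W$ into finitely many strata according to the ranks of $X$ and $Y$. Each stratum is an orbit of the action $(X,Y)\mapsto(AXA^\top,A^{-\top}YA^{-1})$ of $GL_m(\mathbb R)$, and hence a smooth semialgebraic manifold. For fixed $W$, almost every $\Psi$ is injective on $\mathbb A'_W$. By Fubini's theorem, we can fix a $\Psi$ that is injective on $\mathbb A'_W$ for almost every $W$ in every stratum.

In the normal bundle of a stratum, consider the semialgebraic set of pairs $(W,\xi)$ with $\xi\in\widehat{\mathcal N}(W)\setminus\mathcal H(W)$. Almost all of its fibers lie in relative boundaries of convex sets, so it has measure zero. The map $(W,\xi)\mapsto\nabla\phi(W)+\xi$ is $C^1$ between manifolds of equal dimension, so the image of this set also has measure zero. If a local minimizer in the stratum is not a KKT point, then $Z$ lies in that image.

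(b) Over the strictly complementary pairs with $|\alpha|=\lceil m/2\rceil$, the spaces $F_W$ form a vector bundle of rank $q+1>N$. On the open set where $Dh(W)|_{F_W}$ attains its largest rank, its kernels form a nonzero subbundle. Choose a continuous, nowhere zero local section
$$\Delta(W)=R_W(S(W))-t(W)(Y,X).$$
Either $t$ vanishes identically, or it has a constant nonzero sign on some open set. After a change of sign if necessary, we obtain a nonempty open set $\mathcal O\subset\mathcal W$ on which
$$0\ne\Delta(W)\in F_W^+,\qquad Dh(W)\Delta(W)=0.\tag{6}$$

Fix $W_0\in\mathcal O$, and put $Z_0=W_0+s\Delta(W_0)$ with $s>0$ small. The solution of $(P_{Z_0})$ is $W_0$. By continuity, for all $Z$ in a neighborhood $\mathcal Z$ of $Z_0$, the unique solution $\bar W$ of $(P_Z)$ lies in $\mathcal O$ and satisfies
$$\langle Z-\bar W,\Delta(\bar W)\rangle>0.\tag{7}$$
Since $\Delta(\bar W)\in L(\bar W)$, it is not a KKT point. ∎

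**Example 5.1.** The three counts are first all distinct at $m=4$.

| $m$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| almost every objective | 2 | 3 | 5 | 7 | 26 |
| worst single point | 2 | 4 | 6 | 9 | 34 |
| all points at once | 2 | 4 | 7 | 11 | 46 |

## 6 Consequences for an Augmented Lagrangian Method

Write $\Phi=(G,H)$. Algorithm 1 of [18] approximately minimizes
$$\mathcal L_k(x,W)=f(x)+\frac{\rho_k}2\big\|W-\Phi(x)+\bar\Lambda^k/\rho_k\big\|^2$$
over $x$ and $W\in\mathcal W$. The estimates $\bar\Lambda^k$ are bounded. The penalty $\rho_k$ is multiplied by a fixed $\eta>1$ unless the residual of $W^k=\Phi(x^k)$ has decreased by a fixed factor $\tau<1$.

We state the subproblem test for an arbitrary description. Given $\varepsilon_k\to0$, it asks for $x^k$, $W^k=(X^k,Y^k)\in\mathcal W$, $\theta^k=(\theta^k_X,\theta^k_Y)\in\mathbb S^m_-\times\mathbb S^m_+$ and $\nu^k\in\mathcal N_C(h(W^k))$ such that
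$$\big\|\big(\nabla_x\mathcal L_k,\ \nabla_W\mathcal L_k+\theta^k+Dh(W^k)^*\nu^k\big)\big\|\le\varepsilon_k,\tag{8}$$
$$\max\{|\langle\theta_X^k,X^k\rangle|,\ |\langle\theta_Y^k,Y^k\rangle|\}\le\frac{\varepsilon_k}{1+\|\nu^k\|}.\tag{9}$$
For the scalar description, this is Step 2 of that algorithm under [18, Assumption 6.1].

With the description (2), every local minimizer of a subproblem satisfies (8) and (9) with zero error, by Lemma 3.1. If $\theta^k\in\mathcal N_{\mathcal K}(W^k)$, then (8) is a normal cone test of the kind analyzed in [10]. Small descriptions behave differently, even though (9) allows inexact complementarity and unbounded multipliers.

**Theorem 6.1.** *Take a description of size at most $\lfloor m^2/4\rfloor$, for instance the scalar description with $m\ge2$. Let $Z$ belong to the open set $\mathcal Z$ constructed in Theorem 5.1(b). Let $x\in\mathbb S^m\times\mathbb S^m$, $\Phi(x)=x$ and $f(x)=\frac12\|x-Z\|^2$. Then the unique global minimizer $\bar W$ is not an accumulation point of any sequence $\{x^k\}$ generated by the method.*

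*Proof.* Suppose that $x^k\to\bar W$ along a subsequence, and take all limits along it. Put $\Gamma^k=-\bar\Lambda^k-\rho_k(W^k-x^k)$. Then $\nabla_x\mathcal L_k=x^k-Z+\Gamma^k$ and $\nabla_W\mathcal L_k=-\Gamma^k$. So (8) gives $\Gamma^k\to Z-\bar W$ and
$$\theta^k+Dh(W^k)^*\nu^k\to Z-\bar W.\tag{10}$$
If the penalties stay bounded, the update rule forces $W^k-x^k\to0$. Otherwise $\rho_k\to\infty$, and the same limit follows from the boundedness of $\Gamma^k$ and $\bar\Lambda^k$. Hence $W^k\to\bar W$, and (10) yields $\|\theta^k\|=O(1+\|\nu^k\|)$.

Work in an eigenbasis of $W^k$. The nonzero eigenvalues of $X^k$ stay away from zero, so (9) gives
$$|\operatorname{tr}(\theta_X^k)_{\alpha\alpha}|=O\big(\varepsilon_k/(1+\|\nu^k\|)\big).$$
By semidefiniteness,
$$\|(\theta^k_X)_{\alpha\gamma}\|^2\le\operatorname{tr}(\theta^k_X)_{\alpha\alpha}\cdot\operatorname{tr}(\theta^k_X)_{\gamma\gamma}=O(\varepsilon_k).$$
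The same estimate holds for $\theta_Y^k$.

Let $\Delta$ be the section in (6). The first term of $\Delta(W^k)$ is bounded and has zero diagonal blocks. The second term, $-t(W^k)(Y^k,X^k)$, lies in $\mathcal K$, so its inner product with $\theta^k$ is nonpositive. Therefore $\limsup\langle\theta^k,\Delta(W^k)\rangle\le0$. On the other hand, (6), (7) and (10) give
$$\langle\theta^k,\Delta(W^k)\rangle\to\langle Z-\bar W,\Delta(\bar W)\rangle>0,$$
a contradiction. ∎

**Remark 2.** These instances have a strongly convex objective and a strictly complementary solution. They also satisfy the SDCMPCC-Robinson condition of [18]. Thus Assumption 6.1 of [18] is a real restriction when the scalar description is used.

## 7 Other Cones

### 7.1 Polyhedral Cones

We use the following result of Klee [13]: a closed convex cone $K$ in a Euclidean space is polyhedral if its cone of feasible directions $K-\mathbb R_+x$ is closed for every $x\in K$.

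**Theorem 7.1.** *A proper cone $K$ satisfies $g(K)=1$ if and only if it is polyhedral.*

*Proof.* Let $K$ be polyhedral, and use the scalar description. If $(u,v)\in L(x,y)$, then $\langle u,y\rangle$ and $\langle x,v\rangle$ are nonpositive with nonnegative sum, so both vanish. Hence $(x+tu,y)$ and $(x,y+tv)$ lie in $\mathcal W_K$ for small $t>0$. It follows that $\widehat{\mathcal N}\subset L^\circ$. Since $\mathcal H$ is polyhedral, it is closed, and GCQ follows from (1).

Conversely, suppose that a description of size one satisfies GCQ everywhere. Fix $x\in K\setminus\{0\}$. Every tangent vector $(u,v)$ to $\mathcal W_K$ at $(x,0)$ has $v\in\mathcal N_K(x)$, because $\mathcal W_K$ is the graph of $\mathcal N_K$ and is closed. Moreover, $(0,v)$ is tangent for every such $v$. So the projection of $\widehat{\mathcal N}(x,0)$ onto the second factor is $T_K(x)$. Projecting $\mathcal H(x,0)$ in the same way, we obtain
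$$T_K(x)=K+Jp,\qquad p=\nabla_yh(x,0),\quad J=\mathcal N_C(h(x,0))\subset\mathbb R.$$
Write $-x=x'+tp$ with $x'\in K$ and $t\in J$. Then $z=-tp=x+x'$ is a nonzero element of $K$, and $\pm z\in T_K(x)$. Therefore
$$T_K(x)=K+\mathbb Rz\quad\text{for some }z\in K\cap\mathcal N_K(x)^\perp.\tag{11}$$
This also holds for $x=0$, with $z=0$. By symmetry, it holds with $K^\circ$ in place of $K$.

We claim that all faces of $K$ are exposed. Let $F=K\cap y^\perp$, with $y\in K^\circ$, be an exposed face. By (11) for $K^\circ$, we have $F^\circ=T_{K^\circ}(y)=K^\circ+\mathbb Rz$ with $z\perp F$. So every exposed face of $F$ has the form $F\cap(y')^\perp=K\cap(y+y')^\perp$ with $y'\in K^\circ$, and is exposed in $K$. Any face of $K$ is reached by passing finitely many times to an exposed face of the previous one. This proves the claim.

Consequently, $K\cap\mathcal N_K(x)^\perp$ is the smallest face containing $x$, and $x$ lies in its relative interior. The vector $z$ in (11) thus satisfies $sx-z\in K$ for large $s$. Hence $T_K(x)=K-\mathbb R_+x$, and Klee's theorem applies. ∎

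### 7.2 Symmetric Cones

Let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb V$ of dimension $n$ and rank $r$, with unit $e$ and the trace inner product. We use the Peirce decomposition and the classification of simple algebras from [6]. The upper bound below is the Jordan product formulation mentioned in the Introduction.

**Theorem 7.2.** *Every symmetric cone satisfies $n-r+1\le g(K)\le n$. The lower bound is attained by products of real semidefinite cones:*
$$g(\mathbb S^{m_1}_+\times\dots\times\mathbb S^{m_p}_+)=1+\sum_{i=1}^p\binom{m_i}2.$$

*Proof.* (i) *Upper bound.* Take $h(x,y)=x\circ y$ and $C=\{0\}$, so that $Dh(x,y)^*s=(y\circ s,x\circ s)$. Write $x=\sum\lambda_ic_i$ and $y=\sum\mu_ic_i$ in a common Jordan frame, with Peirce spaces $\mathbb V_{ij}$, and define $\alpha,\beta,\gamma$ as before.

For $u\in\mathbb V_{ij}$ with $i\ne j$, the map $v\mapsto4\big(u\circ(c_i\circ v)-c_i\circ(u\circ v)\big)$ is a derivation. It sends $x$ to $(\lambda_i-\lambda_j)u$ and $y$ to $(\mu_i-\mu_j)u$. Its exponential preserves $\mathcal W_K$. As in Lemma 3.1, every regular normal $(P,Q)$ therefore satisfies
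$$P_{\alpha\alpha}=0,\quad Q_{\gamma\gamma}=0,\quad -P_{\beta\beta},\,Q_{\beta\beta}\in K,\quad(\lambda_i-\lambda_j)P_{ij}+(\mu_i-\mu_j)Q_{ij}=0.\tag{12}$$
If $i$ and $j$ are not both in $\beta$, these relations give
$$(P_{ij},Q_{ij})=\tfrac12\big((\mu_i+\mu_j)s_{ij},\ (\lambda_i+\lambda_j)s_{ij}\big)$$
for some $s_{ij}\in\mathbb V_{ij}$. With $s=\sum s_{ij}$, we get $(P,Q)=(y\circ s,x\circ s)+(P_{\beta\beta},Q_{\beta\beta})\in\mathcal H(x,y)$.

(ii) *Lower bound.* Let the simple ideals of $\mathbb V$ have dimensions $n_i$ and ranks $r_i$. Let $M_i$ be the compact manifold of idempotents of rank $\lceil r_i/2\rceil$ in the $i$-th ideal, and put $M=\prod M_i$. The tangent space of $M$ at $c$ is $\{z:c\circ z=z/2\}$. At $W_c=(c,c-e)$, consider the vectors
$$\Delta_c(z,t)=\big(z+t(e-c),\,-z-tc\big),\qquad z\in T_cM,\ t\in\mathbb R.\tag{13}$$
They are regular normals, being of the form $(y\circ s,x\circ s)$ with $s=-2z-te$. For $t\ge0$ they lie in $T_{\mathcal K}(W_c)$, because $M\subset K$ and $M-e\subset-K$.

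By Lemma 2.1, a description satisfying GCQ everywhere embeds $TM\oplus\mathbb R$ in $M\times\mathbb R^N$. Put $k_i=n_i-r_i-\dim M_i$. If $\bar w_{k_i}(TM_i)\ne0$ for all $i$, the Künneth formula and the argument of Theorem 4.1 give
$$N\ge1+\dim M+\sum k_i=n-r+1.$$
We check this nonvanishing for each type of simple algebra.

- For a second-order cone, $M_i$ is a sphere and $k_i=0$.
- For real symmetric matrices, it is Lemma A.1.
- For Hermitian $m\times m$ matrices over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, put $\delta=\dim_{\mathbb R}\mathbb F$ and $a=\lceil m/2\rceil$. The mod 2 cohomology of the Grassmannian $M_i$ injects into that of the complete flag manifold. The latter is $\mathbb F_2[t_1,\dots,t_m]$ modulo the symmetric polynomials of positive degree, with $\deg t_j=\delta$. There $w(TM_i)$ becomes $\prod_{j\le a<l}(1+t_j+t_l)$; see [2, 3]. These formulas depend on $\mathbb F$ only through the scaling of degrees, and $k_i$ is $\delta$ times its real value. So the real case implies the other two.
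- For the exceptional algebra, $M_i$ is the Cayley plane and $k_i=27-3-16=8$. Its mod 2 cohomology is $\mathbb F_2[u]/(u^3)$ with $\deg u=8$, and $w(TM_i)=1+u+u^2$ [3]. Hence $\bar w_8=u\ne0$.

(iii) *Products of real semidefinite cones.* Use one inequality $\langle x,y\rangle\ge0$ and the commutator equations of each block. The regular normal cone is the product of those of the blocks. In Lemma 3.1, one sufficiently large $t$ serves all blocks, so GCQ holds. ∎

### 7.3 Second-Order Cones

Let $\mathbb L^n=\{(x_0,x')\in\mathbb R\times\mathbb R^{n-1}:x_0\ge\|x'\|\}$, with $n\ge3$. Recall that for $p\ge1$ the tangent bundle of the sphere $S^p$ is trivial exactly when $p\in\{1,3,7\}$ [4, 12].

**Theorem 7.3.** *We have $g(\mathbb L^n)=n-1$ if $n\in\{3,5,9\}$, and $g(\mathbb L^n)=n$ otherwise.*

*Proof.* By Theorem 7.2, $g(\mathbb L^n)\in\{n-1,n\}$. Suppose that a description of size $n-1$ satisfies GCQ everywhere. Here $M\cong S^{n-2}$. By Lemma 2.1, the spaces
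$$E'_c=\{Dh(W_c)\Delta_c(z,0):z\in T_cM\}$$
form a bundle of hyperplanes of $\mathbb R^{n-1}$ isomorphic to $TM$, and $E'_c\cap C=\{0\}$. We show that this bundle is trivial, which forces $n\in\{3,5,9\}$.

If $C$ contains a vector $v\ne0$, projection onto $\mathbb R^{n-1}/\mathbb Rv$ trivializes $E'$.

If $C=\{0\}$, put $\sigma(c)=Dh(W_c)\Delta_c(0,1)$, which does not lie in $E'_c$. For $t>0$, the point $W_c+t\Delta_c(0,1)$ lies in the interior of $\mathcal K$. This interior is convex and disjoint from $\mathcal W_K$, so $h$ has no zero there. Hence the maps
$$c\mapsto t^{-1}h\big(W_c+t\Delta_c(0,1)\big)$$
are null-homotopic in $\mathbb R^{n-1}\setminus\{0\}$. They converge uniformly to $\sigma$ as $t\downarrow0$, so $\sigma$ is null-homotopic too. The bundle $E'$ is isomorphic to the pullback under $\sigma$ of the bundle $v\mapsto\mathbb R^{n-1}/\mathbb Rv$. It is therefore trivial.

Conversely, for $n=3,5,9$, identify $\mathbb R^{n-1}$ with the complex numbers, the quaternions or the octonions, with conjugation $*$. On $\mathcal W_K$ the vectors $x'$ and $y'$ are linearly dependent over $\mathbb R$. So
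$$\langle x,y\rangle\ge0,\qquad\operatorname{Im}(x'^*y')=0$$
is a description of size $n-1$. For imaginary $a$, the gradient of $\langle a,x'^*y'\rangle$ is, up to normalization, $\big((0,-y'a),(0,x'a)\big)$.

Take a common frame $c_{1,2}=\frac12(1,\pm u)$. This gradient is then a fixed multiple of
$$\big((\mu_2-\mu_1)z,\ (\lambda_1-\lambda_2)z\big),\qquad z=(0,ua),$$
and $z$ ranges over all of $\mathbb V_{12}$ as $a$ varies. Let $(P,Q)$ be a regular normal. If the indices $1$ and $2$ lie in different index sets, (12) allows us to remove its $\mathbb V_{12}$ components by subtracting such a gradient. In all cases, what remains is block diagonal with respect to $\alpha,\beta,\gamma$. As in Lemma 3.1, adding $t(y,x)$ for large $t$ moves it into $\mathcal N_{\mathcal K}(x,y)$. Thus GCQ holds. ∎

## 8 Conclusions

The single complementarity inequality used for MPCC satisfies GCQ because the orthant is polyhedral. For real semidefinite matrices, that inequality together with the $\binom m2$ commutator equations restores GCQ, and no smaller smooth system does. The gap between this number and the pointwise and generic counts comes from the topology of the Grassmannian of eigenspaces.

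For complex, quaternionic and octonionic Hermitian matrices of order at least three, and for products involving second-order cones, we have proved only the bounds of Theorem 7.2. Descriptions that use auxiliary variables are outside Definition 2.1, and their least size is also left open.

## Appendix A: A Stiefel–Whitney Class of the Grassmannian

Let $a=\lceil m/2\rceil$, $b=\lfloor m/2\rfloor$ and $k=\binom a2+\binom b2$. For $V$ in the Grassmannian $M$ of $a$-dimensional subspaces of $\mathbb R^m$, let $\Sigma_V=2\Pi_V-I$. The bundle $E$ of Section 4 has fibers
$$E_V=\{S\in\mathbb A^m:S\Sigma_V=-\Sigma_VS\}\cong\operatorname{Hom}(V,V^\perp),$$
so $E\cong TM$. The next lemma implies that the dimension $\binom m2$ in Lam's immersion theorem [14] cannot be lowered for $M$. Results of this kind are due to Hiller and Stong [8] and Stong [19], and we claim no novelty for the statement. We include a direct proof.

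**Lemma A.1.** $\bar w_k(E)\ne0$.

*Proof.* For $m\le2$ we have $k=0$, so assume $m\ge3$. The orthogonal complement $E_V^\perp$ in $\mathbb A^m$ consists of the skew-symmetric matrices that commute with $\Sigma_V$. It has dimension $k$, and $\bar w(E)=w(E^\perp)$.

The set $B=\{V\in M:e_1\in V\}$ is a closed manifold of dimension $(a-1)b=k$. The number $w_k(E^\perp)[B]$ counts, modulo 2, the zeros of any section over $B$ that is transverse to the zero section. It suffices to find such a section with exactly one zero.

Define $J\in\mathbb A^m$ by $Je_i=e_{i+1}-e_{i-1}$, with $e_0=e_{m+1}=0$. The vectors $e_1,Je_1,\dots,J^{m-1}e_1$ form a basis of $\mathbb R^m$. Consider the section
$$s(V)=J+\Sigma_VJ\Sigma_V=\Sigma_V(\Sigma_VJ+J\Sigma_V)\in E_V^\perp.$$
It vanishes exactly when $\Sigma_V$ anticommutes with $J$. For $V\in B$ this forces $\Sigma_VJ^ie_1=(-1)^iJ^ie_1$ for all $i$, which determines $\Sigma_V$. The subspace $V_0=\operatorname{span}\{e_1,e_3,\dots\}$ belongs to $B$ and is a zero, so it is the only one.

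Represent a tangent vector to $B$ at $V_0$ by the derivative $\dot\Sigma$ of $\Sigma_V$. It satisfies $\dot\Sigma e_1=0$, and the corresponding derivative of $s$ is $\Sigma_{V_0}(\dot\Sigma J+J\dot\Sigma)$. If this vanishes, then $\dot\Sigma J^ie_1=(-J)^i\dot\Sigma e_1=0$ for all $i$, so $\dot\Sigma=0$. The derivative of $s$ is thus an injective map between spaces of dimension $k$, and the zero is transverse. ∎
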